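# Interquantile Shrinkage with a Growing Number of Quantile Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused penalties across quantile levels are used to find regions where a quantile regression slope is constant. Their oracle properties have been proved for a fixed number $K$ of levels. We let $K$ grow with the sample size $n$, for a fixed number of bounded predictors, nonextreme levels and a bounded number of constant regions. Suppose that $K=o(n^{1/2})$, that the signals are of order $1/K$, and that the densities are smooth at the fitted levels. Under shape conditions requiring both constant and varying slopes, the fused adaptive lasso of Jiang, Wang and Bondell (2013) can be tuned to have the oracle property if and only if $K^3\log K=o(n)$. For their fused adaptive sup-norm, the condition is $K^5\log K=o(n)$. We then propose steeper weights. With these, the fused adaptive lasso has the oracle property whenever the smallest nonzero slope difference is of larger order than $n^{-1/2}$, provided the densities are bounded above and below. Under additional smoothness and $K=o(n^{1/2})$, this order drops to $\{\log K/(nK)\}^{1/2}$. No method can improve either order uniformly over the corresponding class of models.

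**Key Words:** Adaptive weights; Fused lasso; Minimax lower bound; Oracle; Quantile regression; Sup-norm.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) allows the effect of a predictor to change across the response distribution. When the effect is the same at several quantile levels, those levels can be pooled, as in the composite estimator of Zou and Yuan (2008). Jiang, Wang and Bondell (2013), henceforth JWB, proposed learning which levels to pool by penalizing slope differences between neighboring levels. They introduced the fused adaptive lasso (FAL) and the fused adaptive sup-norm (FAS), and established oracle properties for a fixed number $K$ of levels.

A fixed grid cannot locate the end of a constant region accurately, so it is natural to refine the grid as the sample grows. This changes the problem. The nonzero differences shrink at least as fast as $1/K$, their number grows, and the scores at neighboring levels become almost perfectly correlated.

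Later work on interquantile shrinkage has also kept $K$ fixed. Jiang, Bondell and Wang (2014) added variable selection, and Dong, Hou and Song (2021) treated spatial autoregressions. Szendrei, Bhattacharjee and Schaffer (2024) connected fusion with non-crossing constraints, and found in simulations that a finer grid lowers the rate of detecting true differences. Theory for a continuum of levels was developed by Peng, Xu and Kutner (2014), Zheng, Peng and He (2015), and Jacobson, Ham and Sherwood (2026), whose penalties select predictors. Park, He and Zhou (2017) penalized differences across levels to stabilize the selection of predictors. To our knowledge, no earlier result determines how large $K$ can be when the zero differences themselves are to be selected.

In this work we answer that question for a fixed number of bounded predictors and a bounded number of constant regions. The table summarizes the case of signals of order $1/K$.

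| Method | Range of $K$ | Statement |
|---|---|---|
| FAL, original weights | $K^3\log K=o(n)$ | necessary and sufficient (Theorem 1) |
| FAS, original weights | $K^5\log K=o(n)$ | necessary and sufficient (Theorem 2) |
| FAL, steep weights | $K=o(n^{1/2})$ | sufficient (Theorem 3) |
| Any selector of the zero differences | $K=o(n^{1/2})$ | necessary in the worst case (Theorem 4) |

The first two rows assume $K=o(n^{1/2})$, local smoothness of the densities, and the shape conditions given in the theorems. Their necessity statements hold in every such model and cover data-dependent tuning. The last two rows concern densities that are only bounded above and below. Theorems 3 and 4 also give the optimal order of the signal when it is weaker than $1/K$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 applies them to two examples. All proofs are in the Appendix.

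## 2 Proposed Method

### 2.1 Model Setup

Let $y_1,\dots,y_n$ be independent, with distribution functions $F_i$ and nonrandom covariates $x_i\in[0,1]^p$, where $p$ is fixed. Put $z_i=(1,x_i^T)^T$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between appearances. There are $K=K_n\ge2$ levels, with
$$c\le\tau_1<\dots<\tau_K\le1-c,\qquad c/K\le\tau_k-\tau_{k-1}\le C/K.$$
The model, which may change with $n$, is
$$F_i(z_i^Tb_k)=\tau_k,\qquad b_k=(\alpha_k,\beta_{k,1},\dots,\beta_{k,p})^T .$$

An *array* $a=(a_1,\dots,a_K)$ has entries $a_{k,l}$, $0\le l\le p$, where $l=0$ is the intercept. Write $\Delta a_k=a_k-a_{k-1}$ and $\|a\|_\infty=\max_k\|a_k\|$. *Cell* $k$ is the pair of levels $k-1$ and $k$. Let
$$d_{k,l}=\beta_{k,l}-\beta_{k-1,l},\qquad S=\{(k,l):d_{k,l}\ne0\},\qquad d_n=\min_{(k,l)\in S}|d_{k,l}|,$$
with $\min\emptyset=\infty$. A *flat stretch* is a maximal set of two or more consecutive levels on which a given slope is constant.

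### 2.2 Penalized Joint Quantile Estimators

Let $L_k(a_k)=n^{-1}\sum_i\rho_{\tau_k}(y_i-z_i^Ta_k)$, where $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The FAL and FAS estimators $\hat b$ minimize, respectively,
$$n\sum_{k=1}^KL_k(a_k)+\lambda\sum_{l=1}^p\sum_{k=2}^Kw_{k,l}|\Delta a_{k,l}|
\quad\text{and}\quad
n\sum_{k=1}^KL_k(a_k)+\lambda\sum_{l=1}^pw_l\max_k|\Delta a_{k,l}|,$$
where $\lambda>0$. An infinite weight is read as a constraint. Let $\tilde b_k$ minimize $L_k$, and let $\tilde d_{k,l}$ and $\hat d_{k,l}$ be the slope differences of $\tilde b$ and $\hat b$. We first consider
$$w_{k,l}=|\tilde d_{k,l}|^{-\gamma},\qquad w_l=\big(\max_k|\tilde d_{k,l}|\big)^{-1},\tag{1}$$
with $\gamma>0$ fixed. The weights of JWB have $\gamma=1$, and the general exponent is due to Zou (2006).

We also propose the *steep weights*
$$w_{k,l}=\big(t_n/|\tilde d_{k,l}|\big)^{1+\log K},\qquad w_l=\big(t_n/\tilde R_l\big)^{1+\log K},\qquad\lambda=n^{1/2},\tag{2}$$
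where $\tilde R_l=\max_k\tilde b_{k,l}-\min_k\tilde b_{k,l}$ and $t_n>0$ is nonrandom. Like the one-step weights of Zou and Li (2008), they leave large initial estimates essentially unpenalized.

For FAL, let $V$ be the space of arrays that are constant on every true flat stretch. For FAS, let $V$ be the space of arrays whose $l$th slope is constant whenever the true one is. The oracle estimator $\hat b^o$ minimizes $\sum_kL_k$ over $V$. We say that $\hat b$ has the **oracle property** if both of the following hold.

1. *Sparsity:* with probability tending to one, the zero differences (FAL) or constant slopes (FAS) of $\hat b$ are exactly the true ones.
2. *Equivalence:* $\|\hat b-\hat b^o\|_\infty=o_p(n^{-1/2})$.

When minimizers are not unique, our results hold for any measurable choice.

### 2.3 Computation

Under either (1) or (2), each estimator solves one linear program after the $K$ initial fits. JWB also impose the non-crossing constraints $\Delta a_{k,0}\ge\sum_{l\ge1}\max(-\Delta a_{k,l},0)$. Suppose that $b$ satisfies them with slack at least $c/K$ and that $K=o(n^{1/2})$. Any estimator with $\|\hat b-b\|_\infty=O_p(n^{-1/2})$ then satisfies them with probability tending to one. In that case the sufficiency results below also apply to the constrained estimators.

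## 3 Asymptotic Properties

Let $f_i$ be the density of $y_i$, and define
$$\Gamma=n^{-1}\sum_iz_iz_i^T,\qquad\Omega_k=n^{-1}\sum_if_i(z_i^Tb_k)z_iz_i^T,\qquad\delta_n=\Big(\frac{\log K}{nK}\Big)^{1/2}.$$
We use the following conditions.

**(A1)** The smallest eigenvalue of $\Gamma$ is at least $c$.

**(A2)** For every $i$, $f_i\le C$ everywhere and $f_i\ge c$ on $[z_i^Tb_1-c,\ z_i^Tb_K+c]$.

**(A3)** There are at most $C$ flat stretches.

**(A4)** For some $r_n$ with $n^{1/2}r_n\to\infty$, and all $i$ and $k$, we have $|f_i(y)-f_i(z_i^Tb_k)|\le C|y-z_i^Tb_k|$ whenever $|y-z_i^Tb_k|\le r_n$.

**(A5)** $\|\Omega_k-\Omega_{k-1}\|\le C/K$ for every cell $k$ in which some $d_{k,l}$ is zero.

Uniformly Lipschitz densities satisfy (A4) and (A5), but these conditions also allow jumps between levels. Our bounded design is more restrictive than the condition $\max_i\|x_i\|=o(n^{1/2})$ of JWB.

By (A2), $0<z_i^T\Delta b_k\le C/K$, so (A1) gives $\|\Delta b_k\|\le C/K$. Thus $1/K$ is the largest possible order of a nonzero difference.

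### 3.1 Fused Adaptive Lasso Estimator

We begin with the oracle estimator. Let $\xi_k=n^{-1/2}\sum_iz_i\{\tau_k-I(y_i\le z_i^Tb_k)\}$. The covariance matrix $\Sigma$ of the array $\xi$ has blocks $\{\min(\tau_j,\tau_k)-\tau_j\tau_k\}\Gamma$. Put $\Pi=T(T^T\Omega T)^{-1}T^T$, where $\Omega=\mathrm{diag}(\Omega_1,\dots,\Omega_K)$ and the columns of $T$ are a basis of $V$.

**Proposition 1.** *Under (A1)–(A3), for any $K$, we have $\|\hat b^o-b\|_\infty=O_p(n^{-1/2})$. If (A4) also holds, then*
$$\|n^{1/2}(\hat b^o-b)-\Pi\xi\|_\infty=O_p\{n^{-1/4}(\log n)^{1/2}\}.$$
*In that case $n^{1/2}a^T(\hat b^o-b)/\sigma_n\to N(0,1)$ in distribution for all nonrandom arrays $a$ with $\sum_k\|a_k\|\le1$ and $\sigma_n^2=a^T\Pi\Sigma\Pi a\ge c$. For FAS, (A3) is not needed.*

An estimator with the oracle property inherits this normal limit. The covariance printed in Propositions 1 and 2 of JWB retains only the diagonal blocks of $\Sigma$. The other blocks are needed even for fixed $K$, as in the variance formula of Zou and Yuan (2008).

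**Theorem 1.** *Assume (A1)–(A5), $K=o(n^{1/2})$ and $n^{1/2}d_n\to\infty$. Consider FAL with weights (1).*

*1. A nonrandom $\lambda$ gives the oracle property if*
$$\frac{\lambda}{Kn^{1/2}\delta_n^\gamma}\to\infty\quad\text{and}\quad\frac{\lambda}{n^{1/2}d_n^\gamma}\to0.\tag{3}$$

*2. Suppose also that $K\to\infty$, that $d_n\ge c/K$, that $d_{2,l}\ne0$ for some $l$, and that some flat stretch has at least $cK$ levels. Then (3) is necessary for a nonrandom $\lambda$ to give the oracle property. Some $\lambda$, possibly data-dependent, gives the oracle property if and only if*
$$K^{2+\gamma}(\log K)^\gamma=o(n^\gamma).\tag{4}$$
*If (4) fails, no nonrandom $\lambda$ gives even sparsity together with $\|\hat b-b\|_\infty=O_p(n^{-1/2})$.*

For $\gamma=1$ and $d_n$ of order $1/K$, condition (3) reads $(K\log K)^{1/2}\ll\lambda\ll n^{1/2}/K$. For fixed $K$ this is the tuning condition of JWB, with $\lambda=n\lambda_n$. The window closes when $K^3\log K$ reaches order $n$. The reason is that the penalty must hold a flat stretch together against the accumulated scores of order $K$ levels, while the first level must absorb its share of the penalty alone. For any $\gamma>2$, (4) follows from $K=o(n^{1/2})$.

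### 3.2 Fused Adaptive Sup-norm Estimator

Let $D_n$ be the minimum of $\max_k|d_{k,l}|$ over the nonconstant slopes $l$.

**Theorem 2.** *Assume (A1), (A2), (A4), (A5) and $K=o(n^{1/2})$. Consider FAS with weights (1).*

*1. A nonrandom $\lambda$ gives the oracle property if*
$$\frac{\lambda}{K^{3/2}(\log K)^{1/2}}\to\infty\quad\text{and}\quad\frac{\lambda}{n^{1/2}D_n}\to0.\tag{5}$$

*2. Suppose also that $K\to\infty$, that the levels are equally spaced with $\tau_1$ and $\tau_K$ fixed, and that $\beta_{k,l}=\beta_l(\tau_k)$ for fixed, twice continuously differentiable functions $\beta_l$ on $[\tau_1,\tau_K]$. Let one of these functions be constant. For another, let $|\beta_l'|$ be maximized only at endpoints, with $\beta_l''\ne0$ at each maximizer. Then the conclusions of Theorem 1, part 2, hold with (5) in place of (3) and $K^5\log K=o(n)$ in place of (4).*

### 3.3 Steeply Weighted Estimators

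Let $R_n$ be the minimum of $\max_k\beta_{k,l}-\min_k\beta_{k,l}$ over the nonconstant slopes.

**Theorem 3.** *Assume (A1) and (A2), and use (2). The oracle property holds in each of the following cases.*

1. *FAL, under (A3), if $n^{1/2}t_n\to\infty$ and $t_n/d_n\to0$.*
2. *FAL, under (A3), (A4), the bound of (A5) for all cells, and $K=o(n^{1/2})$, if $t_n/\delta_n\to\infty$ and $t_n/d_n\to0$.*
3. *FAS, for any $K$, if $n^{1/2}t_n\to\infty$ and $t_n/R_n\to0$.*

Parts 1 and 3 require no continuity of the densities. When $d_n\ge c/K$, the choice $t_n=K^{-1/2}n^{-1/4}$ satisfies part 1 for all $K=o(n^{1/2})$. Part 2 allows differences much smaller than the standard error $n^{-1/2}$ of the slopes themselves.

### 3.4 Lower Bounds

**Theorem 4.** *Let the design and $K\ge3$ levels be as in Section 2.1, and let $\hat S$ be any estimator of $S$.*

*1. Let $0<s\le\min_k(\tau_k-\tau_{k-1})/2$. There is a model satisfying (A2) and (A3), with $d_n\ge s$, under which*
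$$\Pr(\hat S\ne S)\ge\tfrac14\exp(-Cns^2).$$

*2. Let $K\to\infty$ and $K=o(n^{1/2})$. There is a constant $c_0>0$ with the following property. For large $n$, some model satisfying (A2)–(A4), with $\Omega_1=\dots=\Omega_K$ and $d_n=c_0\delta_n$, has $\Pr(\hat S\ne S)\ge1/2$.*

The signal orders in parts 1 and 2 of Theorem 3 are therefore optimal over their respective classes. Taking $s$ of order $1/K$ shows that uniformly consistent selection requires $K=o(n^{1/2})$, even for signals of the largest possible order.

## 4 Examples

We apply the results to two models from the simulation study of JWB. The levels are equally spaced on $[0.1,0.9]$, with $K\to\infty$ and $K=o(n^{1/2})$. We condition on the independent uniform covariates, which satisfy (A1) almost surely for large $n$.

**Example 1.** Let $y_i=1+3x_{i,1}+3x_{i,2}+(1+2x_{i,2})e_i$ with standard normal errors. The densities are uniformly Lipschitz. The first slope is constant, and the derivative of $\beta_2(\tau)=3+2\Phi^{-1}(\tau)$ is positive and largest at the endpoints. Theorems 1 and 2 apply in full. The original FAL and FAS can be tuned to have the oracle property exactly when $K^3\log K=o(n)$ and $K^5\log K=o(n)$, respectively. Both steep versions have it throughout $K=o(n^{1/2})$.

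**Example 2.** Let $p=1$, $\alpha(\tau)=\Phi^{-1}(\tau)$ and $\beta(\tau)=3+15\min\{\Phi^{-1}(\tau)-\Phi^{-1}(0.49),0\}$. The densities jump at the $0.49$ quantile, so the smoothness condition of JWB fails. If $K-1$ is not a multiple of 80, then $0.49$ is at least $1/80$ of a spacing from every level. Hence (A2)–(A5) hold with $r_n=c/K$, and $d_n\ge c/K$. Along such grids, the original FAL again has the exact range $K^3\log K=o(n)$, while the steep version covers $K=o(n^{1/2})$.

## Appendix: Proofs

Remainder terms are uniform in $k$. Besides Bernstein's inequality and the Lindeberg theorem, we use three standard results.

- **Maximal inequality** (Pollard, 1990, Section 7). For independent observations and a uniformly bounded VC-subgraph class of functions, the supremum of the centered sample averages has expectation $O(n^{-1/2})$.
- **Berry–Esseen bound.** Let $X$ be a sum of independent centered variables, each bounded by $B$, with $\mathrm{var}(X)=s^2$. For every real $\mu$ and $t>0$,
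$$\Pr(|\mu+X|\le t)\le\Pr\{|N(0,1)|\le t/s\}+CB/s.\tag{6}$$
- **Testing bounds** (Tsybakov, 2009, Chapter 2). For any event $A$, $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_1,P_0)}$. Any rule for choosing among $M$ laws $P_j$ has maximal error probability at least $1-\{\max_j\mathrm{KL}(P_j,P_0)+\log2\}/\log M$, for any law $P_0$.

### A.1 Preliminary lemmas

Put $\zeta_n=n^{-3/4}(\log n)^{1/2}$ and $U_i=F_i(y_i)$. The $U_i$ are independent and uniform. For $a,a'\in\mathbb R^{p+1}$, define
$$\nu(a)=n^{-1}\sum_iz_i\{I(y_i\le z_i^Ta)-F_i(z_i^Ta)\},$$
$$H(a,a')=n^{-1}\sum_iz_iz_i^T\int_0^1f_i\{z_i^T(a'+t(a-a'))\}\,dt.$$
Then $\xi_k=-n^{1/2}\nu(b_k)$ and $n^{-1}\sum_iz_i\{F_i(z_i^Ta)-F_i(z_i^Ta')\}=H(a,a')(a-a')$. The matrix $H$ is positive semidefinite with norm at most $C$. By (A1) and (A2), there is a constant $r>0$ such that its eigenvalues are at least $c$ when $a$ and $a'$ are within $2r$ of the same $b_k$.

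Call a random array $a$ *local* if $\|a-b\|_\infty=O_p(n^{-1/2})$.

**Lemma 1.** *Assume (A1) and (A2).*

*(a) Almost surely, for all $k$ and $a$, every $g\in\partial L_k(a)$ equals $H(a,b_k)(a-b_k)+\nu(a)+O(1/n)$.*

*(b) $\sup_a\|\nu(a)\|=O_p(n^{-1/2})$.*

*(c) For local arrays $a$ and $a'$, $\max_k\|\nu(a_k)-\nu(a_k')\|=O_p(\zeta_n)$.*

*Proof.* Any $p+2$ of the $z_i$ are linearly dependent, and the responses have densities. Almost surely, therefore, no hyperplane interpolates more than $p+1$ observations. Thus $g=n^{-1}\sum_iz_i\{I(y_i\le z_i^Ta)-\tau_k\}+O(1/n)$, which gives (a). Part (b) follows from the maximal inequality, since half-spaces form a VC class.

For (c), all $b_k$ lie within $C$ of $b_1$. Take a $1/n$-net, with $n^{O(1)}$ points, of the ball of radius $C+1$ about $b_1$. For two net points within $An^{-1/2}$ of each other, with $A$ fixed, the summands of the increment of $\nu$ are bounded and have variance $O(n^{-1/2})$. Bernstein's inequality and a union bound give $O_p(\zeta_n)$ over all such pairs.

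Replacing a point by its nearest net point $a^\circ$ changes $\nu$ by at most $Cn^{-1}[1+\#\{i:|y_i-z_i^Ta^\circ|\le C/n\}]$. Each count has bounded mean, so the counts are $O_p(\log n)$ uniformly over the net. ∎

Consequently, for a local array $a$ and any $g_k\in\partial L_k(a_k)$, we have $\|g\|_\infty=O_p(n^{-1/2})$. Under (A4), $H(a_k,b_k)=\Omega_k+O_p(n^{-1/2})$, and so
$$g_k=\Omega_k(a_k-b_k)-n^{-1/2}\xi_k+O_p(\zeta_n).\tag{7}$$

In the next two lemmas, $V$ is any space that contains $b$ and is defined by constancy on $m\le C$ stretches, disjoint within each slope. This covers both oracle spaces and, with $m=0$, the unrestricted space. An array is orthogonal to $V$ exactly when it sums to zero on each stretch and vanishes at all other entries.

**Lemma 2.** *Let $H_1,\dots,H_K$ be symmetric with eigenvalues in $[c,C]$. If $v\in V$ and $(H_kv_k-e_k)_k\perp V$, then $\|v\|_\infty\le C'\|e\|_\infty$, where $C'$ does not depend on $K$. In particular, $\|\Pi e\|_\infty\le C'\|e\|_\infty$.*

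*Proof.* At level $k$, let $J$ be the set of coordinates that lie in a stretch, and $G$ its complement. Orthogonality gives
$$v_{k,G}=H_{k,GG}^{-1}(e_{k,G}-H_{k,GJ}v_{k,J}).$$
Hence $(H_kv_k-e_k)_J=M_kv_{k,J}-e_k'$, where the Schur complement $M_k$ has eigenvalues in $[c,C]$ and $\|e_k'\|\le C\|e_k\|$.

Let $\theta_B$ be the value of $v$ on stretch $B$. Summing over each stretch gives a system $A\theta=q$ of order $m$, with
$$|q_B|\le C|B|\,\|e\|_\infty,\qquad|A_{BB'}|\le C|B|.$$
The matrix $A$ is symmetric, and its quadratic form is $\sum_kv_{k,J}^TM_kv_{k,J}\ge c\sum_B|B|\theta_B^2$. With $D=\mathrm{diag}(|B|)$, the matrix $D^{-1}A$ therefore has bounded entries and determinant at least $c^m$. Cramer's rule gives $\max_B|\theta_B|\le C'\|e\|_\infty$, and the formula for $v_{k,G}$ bounds the remaining entries. ∎

**Lemma 3.** *Assume (A1) and (A2). Let $\mathcal P$ be a random nonnegative convex function whose subgradients all have $\|\cdot\|_\infty$ norm at most $\eta_n=o_p(n^{-1/2})$. Any minimizer $\check b$ of $\sum_kL_k+\mathcal P$ over $V$ is local, and $\|\check b-\hat b^o\|_\infty=O_p(\eta_n+\zeta_n)$.*

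*Proof.* Add $\sum_k(\|a_k-b_k\|-r)_+^2$ to the objective. Let $a$ minimize the modified objective over $V$, and put $v=a-b$. By Lemma 1(a), for some $e\in\partial\mathcal P(a)$,
$$\big(H_kv_k+\nu(a_k)+e_k+O(1/n)\big)_k\perp V,\qquad H_k=H(a_k,b_k)+2(1-r/\|v_k\|)_+I.$$
The eigenvalues of $H_k$ are bounded above. They are bounded below through the first term when $\|v_k\|\le2r$, and through the second otherwise. By Lemma 2, every modified minimizer has
$$\|v\|_\infty\le\varrho_n:=C(\sup\|\nu\|+\eta_n+1/n)=O_p(n^{-1/2}).$$

Suppose $\varrho_n<r$. The two objectives agree within distance $r$ of $b$, so by convexity $a$ also minimizes the original one. If another original minimizer were farther than $\varrho_n$ from $b$, the segment joining it to $a$ would contain a minimizer at a distance in $(\varrho_n,r]$. That point would minimize the modified objective, a contradiction. Thus $\check b$ is local, and so is $\hat b^o$.

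Finally, subtract the first-order conditions of $\check b$ and $\hat b^o$. By Lemma 1(a) and (c),
$$\big(H(\check b_k,\hat b_k^o)(\check b_k-\hat b^o_k)+O_p(\eta_n+\zeta_n)\big)_k\perp V.$$
Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** Lemma 3 with $\mathcal P=0$ gives the rate. The oracle has a subgradient array $g^o\perp V$, so (7) and Lemma 2 give the expansion. By Lemma 2, $a^T\Pi\xi$ is $n^{-1/2}$ times a sum of independent, centered, uniformly bounded variables. Its variance is $\sigma_n^2$, and the Lindeberg theorem applies. ∎

Taking $m=0$ shows that $\tilde b$ is local. Under (A4), it also gives $\tilde b_k-b_k=n^{-1/2}\Omega_k^{-1}\xi_k+O_p(\zeta_n)$.

**Lemma 4.** *Assume (A1), (A2), (A4) and $K=o(n^{1/2})$. Let $\mathcal K$ be the set of cells that satisfy the bound in (A5).*

*(a) $\zeta_n=o(\delta_n)$, $\max_k\|\Delta\xi_k\|=O_p(n^{1/2}\delta_n)$, and $\max_{k\in\mathcal K,\,l}|\tilde d_{k,l}-d_{k,l}|=O_p(\delta_n)$.*

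*(b) If $K\to\infty$, there is a constant $c_*>0$ such that the following holds with probability tending to one. For each $l$, every run of $\lceil K^{1/2}\rceil$ consecutive cells in $\mathcal K$ contains a cell with $|\tilde d_{k,l}|\ge c_*\delta_n$.*

*Proof.* We have $\zeta_n^2/\delta_n^2=K\log n/(n^{1/2}\log K)$. This is $O(n^{-1/4}\log n)$ when $K\le n^{1/4}$, and at most $4K/n^{1/2}$ otherwise. Next,
$$\Delta\xi_k=n^{-1/2}\sum_iz_i\{\tau_k-\tau_{k-1}-I(\tau_{k-1}<U_i\le\tau_k)\}$$
has variance $O(1/K)$. Bernstein's inequality, a union bound and $K\log K=o(n)$ give the second claim. Since $\|\xi\|_\infty=O_p(1)$, for $k\in\mathcal K$ we have
$$\tilde d_{k,l}=d_{k,l}+n^{-1/2}X_k+O_p(n^{-1/2}/K+\zeta_n),\qquad X_k=(\Omega_k^{-1}\Delta\xi_k)_l.$$
The remainder is $O_p(\delta_n)$, which proves (a). It is $o_p(\delta_n)$ when $K\to\infty$.

For (b), let $\mathcal H_k$ be generated by the indicators $I(U_i\le\tau_j)$, $j\le k$. Let $E_k\in\mathcal H_k$ be the event that the smallest eigenvalue of $n^{-1}\sum_{i:U_i>\tau_k}z_iz_i^T$ is at least $c_1$. These events decrease in $k$, and $\Pr(E_K)\to1$ for a small constant $c_1$.

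Given $\mathcal H_{k-1}$, the observations with $U_i>\tau_{k-1}$ fall in $(\tau_{k-1},\tau_k]$ independently, each with probability of order $1/K$. On $E_{k-1}$, therefore, $X_k$ is conditionally a constant plus a sum of independent centered terms bounded by $Cn^{-1/2}$, with variance at least $c_2/K$. Define
$$A_k=\big\{|n^{1/2}d_{k,l}+X_k|\le\tfrac12(c_2\log K/K)^{1/2}\big\}\in\mathcal H_k.$$
By (6), on $E_{k-1}$ and for large $n$,
$$\Pr(A_k\mid\mathcal H_{k-1})\le\Pr\{|N(0,1)|\le\tfrac12(\log K)^{1/2}\}+C(K/n)^{1/2}\le1-K^{-1/4}.$$
Here the normal tail is $K^{-1/8+o(1)}$, and $(K/n)^{1/2}=o(K^{-1/2})$.

By successive conditioning, $E_K$ and all the $A_k$ of a given run occur together with probability at most $\exp(-K^{1/4})$. A union bound over at most $pK$ runs and coordinates proves (b), with $c_*=c_2^{1/2}/4$. ∎

### A.2 Sufficiency

The next lemma uses the primal–dual witness idea of Wainwright (2009). Call a difference (FAL) or a slope (FAS) *null* if it is truly zero or truly constant, respectively. Let $w^+$ be the largest non-null weight and $w^-$ the smallest null weight.

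**Lemma 5.** *Assume (A1), (A2) and, for FAL, (A3). Suppose that $\eta_n=\lambda w^+/n=o_p(n^{-1/2})$. Suppose also that $\lambda w^-/(Kn^{1/2})\to\infty$ in probability for FAL, or $\lambda w^-/(K^2n^{1/2})\to\infty$ in probability for FAS. Then $\Pr(\hat b\in V)\to1$, $\hat b$ is local, and $\|\hat b-\hat b^o\|_\infty=O_p(\eta_n+\zeta_n)$.*

*Proof.* Write the objective, divided by $n$, as $Q=\sum_kL_k+\mathcal P+\mathcal P_0$. Here $\mathcal P_0$ is the null part of the penalty and vanishes on $V$. The subgradients of $\mathcal P$ have norm $O(\eta_n)$.

Let $\check b$ minimize $Q$ over $V$. By Lemma 3 it is local, so $\sum_kL_k+\mathcal P$ has a subgradient $e\perp V$ at $\check b$ with $\|e\|_\infty=O_p(n^{-1/2})$. For any array $a$, let $N(a)$ be the sum of $|\Delta a_{k,l}|$ over the differences that $V$ constrains to zero. Summation by parts within each stretch gives $|e^T(a-\check b)|=|e^Ta|\le K\|e\|_\infty N(a)$. By convexity,
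$$Q(a)-Q(\check b)\ge\mathcal P_0(a)-K\|e\|_\infty N(a).$$
Now $\mathcal P_0(a)\ge\lambda w^-N(a)/n$ for FAL, and $\mathcal P_0(a)\ge\lambda w^-N(a)/(nK)$ for FAS. With probability tending to one, the right side is thus positive for all $a\notin V$. All minimizers then lie in $V$, and Lemma 3 applies to them. ∎

**Proof of Theorems 1 and 2, part 1.** For FAL, the null initial differences are uniformly $O_p(\delta_n)$, by (A5) and Lemma 4(a). Since $\tilde b$ is local and $n^{1/2}d_n\to\infty$, the non-null ones exceed $d_n/2$ in absolute value with probability tending to one. Thus (3) implies the hypotheses of Lemma 5. This gives equivalence and the correct zeros. The remaining differences are nonzero because $\|\hat b-b\|_\infty=o_p(d_n)$.

For FAS, (5) implies $n^{1/2}D_n\to\infty$, and $K^2n^{1/2}\delta_n=K^{3/2}(\log K)^{1/2}$. The same argument applies with $\max_k|\tilde d_{k,l}|$ and $D_n$. ∎

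**Proof of Theorem 3.** Let $s_n$ be $d_n$ in parts 1 and 2, and $R_n$ in part 3. The errors of the initial differences or ranges are uniformly $o_p(t_n)$. In parts 1 and 3 this holds because $\tilde b$ is local, and in part 2 by Lemma 4(a).

We have $x^{1+\log K}\ge xK^2$ for $x\ge e^2$, and $x^{1+\log K}\le x/K$ for $0<x\le1/e$. Hence $w^-/K^2\to\infty$ in probability, and $w^+\le2t_n/(s_nK)$ with probability tending to one. Lemma 5 applies with $\eta_n=o_p(n^{-1/2}/K)$. In parts 1 and 3, $\|\hat b-b\|_\infty=o_p(s_n)$, which completes the proof.

In part 2, it remains to show that $\hat d_{k,l}\ne0$ on $S$. Put $v=\Pi\xi$, so that $\|v\|_\infty=O_p(1)$. Since $\eta_n+\zeta_n=o_p(\delta_n)$, Proposition 1 gives
$$\hat d_{k,l}=d_{k,l}+n^{-1/2}\Delta v_{k,l}+o_p(\delta_n).$$

Suppose first that levels $k-1$ and $k$ belong to the same stretches. In the notation of Lemma 2, $\Delta v_{k,J}=0$, and $(\Omega_jv_j-\xi_j)_G=0$ for $j=k-1,k$. Subtracting these two equations gives
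$$\Omega_{k,GG}\Delta v_{k,G}=\{\Delta\xi_k-(\Omega_k-\Omega_{k-1})v_{k-1}\}_G=O_p(n^{1/2}\delta_n).$$
Thus $\hat d_{k,l}=d_{k,l}+O_p(\delta_n)$ uniformly over such cells, which suffices because $d_n/\delta_n\to\infty$.

By (A3), only a bounded number of pairs $(k,l)\in S$ remain. For each, $X=n^{-1/2}\Delta v_{k,l}$ is a sum of independent centered terms bounded by $C/n$, by Lemma 2. If $\mathrm{var}(X)\le\delta_nd_n$, Chebyshev's inequality gives $\Pr(|d_{k,l}+X|\le\delta_n)\le4\delta_n/d_n$ for large $n$. Otherwise (6) bounds this probability by $C(\delta_n+1/n)/(\delta_nd_n)^{1/2}$. Both bounds tend to zero. ∎

### A.3 Necessity

For any $\lambda$, random or not, the optimality conditions provide $g_k\in\partial L_k(\hat b_k)$ and multipliers $u_k$ such that
$$g_k=u_{k+1}-u_k,\qquad u_1=u_{K+1}=0,\qquad u_{k,0}=0.\tag{8}$$
For FAL, $|u_{k,l}|\le\lambda w_{k,l}/n$, with equality if $\hat d_{k,l}\ne0$. For FAS, $\sum_k|u_{k,l}|\le\lambda w_l/n$. If the fitted slope $l$ is nonconstant, this is an equality, and $u_{k,l}=0$ unless $|\hat d_{k,l}|=\max_j|\hat d_{j,l}|$.

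Throughout this subsection, suppose that sparsity holds and that $\hat b$ is local. Both follow from the oracle property. Then $\|g\|_\infty=O_p(n^{-1/2})$. If equivalence also holds, (7) gives $\|g-g^o\|_\infty=o_p(n^{-1/2})$. Since $g^o\perp V$, equivalence implies
$$g_{k,l}=o_p(n^{-1/2})\quad\text{uniformly over entries outside the stretches of }V.\tag{9}$$

**Lemma 6.** *Assume (A1), (A2), (A4), (A5) and $K\to\infty$. Let $k_0,\dots,k_0+M$, with $M\ge cK$, lie in a stretch of $V$ for slope $l$. There are variables $Z_n$ and numbers $\sigma_n\ge c$ such that $Z_n/\sigma_n\to N(0,1)$ in distribution and*
$$|Z_n|\le Cn^{1/2}K^{-2}\sum_{k=k_0+1}^{k_0+M}\|u_k\|+o_p(1).$$

*Proof.* For $k_0\le k\le k_0+M$, let $\phi_k=\sin\{2\pi(k-k_0)/M\}$, and let $a_k$ be $\phi_k$ times the column of $\Omega_k^{-1}$ with index $l$. Set $Z_n=K^{-1}\sum_ka_k^T\xi_k$.

The $\phi_k$ sum to zero. With probability tending to one, $\hat b_{k,l}-b_{k,l}$ is constant on the stretch, so $\sum_ka_k^T\Omega_k(\hat b_k-b_k)=0$. By (7) and (8),
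$$Z_n=-n^{1/2}K^{-1}\sum_ka_k^T(u_{k+1}-u_k)+o_p(1).$$
The $a_k$ vanish at both ends, and $\|\Delta a_k\|\le C/K$ by (A5). Summation by parts gives the inequality.

Let $A(t)=K^{-1}\sum_{k:\tau_k\ge t}a_k$, a bounded function. Then $Z_n=-n^{-1/2}\sum_iz_i^T\{A(U_i)-EA(U_i)\}$, and (A1) gives $\mathrm{var}(Z_n)\ge c\,\mathrm{var}\{A_l(U_1)\}$. We have $A_l(t)=0$ for $t>\tau_K$. We also have $A_l(t)\le-c$ for $t$ between $\tau_{k_0+\lceil M/2\rceil}$ and $\tau_{k_0+\lfloor3M/4\rfloor}$. Both intervals have length at least $c$. Hence $\mathrm{var}(Z_n)\ge c$, and the Lindeberg theorem applies. ∎

We shall use the following consequence of the normal limit.

($*$) *Suppose that $|Z_n|\le C\Lambda_n+o_p(1)$, and let $B_n>0$ be nonrandom. If $\Lambda_n$ is nonrandom, then $\Lambda_n\to\infty$. Hence $B_n\to\infty$ if such a $\Lambda_n$ is $O(B_n)$. Also, $B_n\to\infty$ if a possibly random $\Lambda_n$ is $o_p(B_n)$.*

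Indeed, if either conclusion failed, then along a subsequence $|Z_n|$ would be bounded by a fixed constant with probability tending to one.

**Proof of Theorem 1, part 2.** Apply Lemma 6 to the long flat stretch, whose cells lie in $\mathcal K$. By Lemma 4(b), for each slope, every cell of the stretch is within $\lceil K^{1/2}\rceil$ cells of one with weight at most $(c_*\delta_n)^{-\gamma}$. By (8), on the stretch,
$$\|u_k\|\le C\lambda\delta_n^{-\gamma}/n+CK^{1/2}\|g\|_\infty.$$
Therefore $|Z_n|\le C\Lambda_n+o_p(1)$, where $\Lambda_n=\lambda/(Kn^{1/2}\delta_n^\gamma)$.

Now take $l$ with $d_{2,l}\ne0$. By sparsity and (8), $|g_{1,l}|=|u_{2,l}|=\lambda|\tilde d_{2,l}|^{-\gamma}/n$. Since $\tilde d_{2,l}=O_p(1/K)$, we obtain $\lambda=O_p(n^{1/2}K^{-\gamma})$. Under the oracle property, (9) improves this to $\lambda=o_p(n^{1/2}K^{-\gamma})$.

Put $B_n=(K^{1+\gamma}\delta_n^\gamma)^{-1}$, so that $B_n\to\infty$ is exactly (4). We have shown that $\Lambda_n=O_p(B_n)$, and that $\Lambda_n=o_p(B_n)$ under the oracle property. As $d_n$ is of order $1/K$, all the necessity claims follow from ($*$). Conversely, under (4), the choice $\Lambda_n=B_n^{1/2}$ satisfies (3). ∎

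**Proof of Theorem 2, part 2.** One slope is constant, so all cells lie in $\mathcal K$. By Lemma 4(b), every $w_l$ is at most $(c_*\delta_n)^{-1}$ with probability tending to one. Lemma 6 then gives
$$|Z_n|\le C\Lambda_n+o_p(1),\qquad\Lambda_n=\lambda/\{K^{3/2}(\log K)^{1/2}\}.$$

Let $l$ be the varying slope in the hypothesis, $h$ the grid spacing, and $\varrho=\|\hat b-b\|_\infty=O_p(n^{-1/2})$. Let $\mathcal M$ be the set of cells that maximize $|\hat d_{k,l}|$. We bound the size of $\mathcal M$ and the length of its runs.

Let $\mu>0$ be the maximum of $|\beta_l'|$, attained on a set $E$ of endpoints. The hypothesis and compactness give $|\beta_l'(t)|\le\mu-c\,\mathrm{dist}(t,E)$. For $k\in\mathcal M$,
$$|d_{k,l}|\ge\max_j|d_{j,l}|-4\varrho\ge h(\mu-Ch)-4\varrho.$$
By the mean value theorem, cell $k$ lies within $C(h+\varrho/h)=o_p(1)$ of $E$. In particular, $|\mathcal M|\le C(1+K^2\varrho)$.

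Near each point of $E$, both $\beta_l'$ and $\beta_l''$ are bounded away from zero. Since $\varrho=o_p(h)$, on a run of $N$ consecutive cells of $\mathcal M$ the $\hat d_{k,l}$ share their sign as well as their modulus. The fitted slope is thus affine in $k$ on the run. A second difference with step $j=\lfloor N/2\rfloor$ gives $cj^2h^2\le4\varrho$, so $N\le C(1+K\varrho^{1/2})$.

The multiplier $u_{k,l}$ vanishes just before each run. By (8), $|u_{k,l}|\le N\max_j|g_{j,l}|$ on the run. Hence
$$\frac{\lambda w_l}{n}=\sum_{k\in\mathcal M}|u_{k,l}|\le C(1+K^2\varrho)(1+K\varrho^{1/2})\max_j|g_{j,l}|.$$
Since $1/w_l=O_p(1/K)$, this gives
$$\lambda=O_p\{n^{1/2}K^{-1}(1+K^3n^{-3/4})\},\tag{10}$$
with $o_p$ in place of $O_p$ under the oracle property, by (9). Apply ($*$) with
$$B_n=\Big(\frac{n}{K^5\log K}\Big)^{1/2}+\Big(\frac{K}{n^{1/2}\log K}\Big)^{1/2}.$$
The second term tends to zero, so $B_n\to\infty$ is equivalent to $K^5\log K=o(n)$. In that range $K^3n^{-3/4}\to0$. As $D_n$ is of order $1/K$, the $o_p$ form of (10) is then the second condition in (5). The first condition follows from ($*$). Conversely, if $B_n\to\infty$, the choice $\Lambda_n=B_n^{1/2}$ satisfies (5). ∎

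### A.4 Proof of Theorem 4

*Part 1.* Fix $2\le j\le K-1$, and put $\kappa_0=\tau_j-s$ and $\kappa_1=\tau_j+s$. Let $q_i(t)=t+x_{i,1}(t-\kappa_0)_+$. Let $\varphi$ be the piecewise linear function through $(0,0)$, $(\kappa_1,\kappa_0)$ and $(1,1)$. With independent uniform $U_i$, set
$$y_i=q_i(U_i)\ \text{ under }P_0,\qquad y_i=q_i\{\varphi(U_i)\}\ \text{ under }P_1.$$
Both are linear quantile models satisfying (A2) and (A3). Their first slopes are $(\tau-\kappa_0)_+$ and $\{\varphi(\tau)-\kappa_0\}_+$, and all other slopes vanish.

We have $d_{j,1}=s$ under $P_0$ and $d_{j,1}=0$ under $P_1$. Because $\varphi'\ge1$ to the right of $\kappa_1$, both models have $d_n\ge s$.

The variable $\varphi(U_i)$ is uniform on each side of $\kappa_0$ and falls to its left with probability $\kappa_1$. Its divergence from the uniform law is thus that between two Bernoulli laws, and
$$\mathrm{KL}(P_1,P_0)\le\frac{n(\kappa_1-\kappa_0)^2}{\kappa_0(1-\kappa_0)}\le Cns^2.$$
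The two-point bound proves the claim.

*Part 2.* Put $s=c_0\delta_n$, so that $Ks\to0$. For $2\le j\le K-1$, let $\beta^{(j)}$ start at zero, rise linearly to $s$ over the middle third of $[\tau_{j-1},\tau_j]$, and return linearly to zero over the middle third of $[\tau_j,\tau_{j+1}]$. Elsewhere it is locally constant. Under $P_j$, let $y_i=U_i+x_{i,1}\beta^{(j)}(U_i)$, which is increasing in $U_i$ for large $n$.

The density of $y_i$ on $(0,1)$ equals one outside a set of length $C/K$, and is within $CKs$ of one on that set. It equals one within $c/K$ of every $z_i^Tb_k$. Hence (A2)–(A4) hold, $\Omega_k=\Gamma$ for all $k$, and $d_n=s$. The $K-2$ sets $S=\{(j,1),(j+1,1)\}$ are distinct.

Let $P_0$ be the law of independent uniform responses. Then
$$\mathrm{KL}(P_j,P_0)\le\sum_i\int_0^1(f_i-1)^2\le CnKs^2=Cc_0^2\log K.$$
For small $c_0$ and large $n$, the multiple testing bound gives an error probability of at least $1/2$. ∎

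## References

Dong, P., Hou, J. and Song, Y. (2021), Interquantile shrinkage in spatial quantile autoregressive regression models. arXiv:2111.07067.

Jacobson, T., Ham, D. and Sherwood, B. (2026), Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Jiang, L., Bondell, H. D. and Wang, H. J. (2014), Interquantile shrinkage and variable selection in quantile regression. *Computational Statistics and Data Analysis* **69**, 208–219.

Jiang, L., Wang, H. J. and Bondell, H. D. (2013), Interquantile shrinkage in regression models. *Journal of Computational and Graphical Statistics* **22**, 970–986.

Koenker, R. and Bassett, G. (1978), Regression quantiles. *Econometrica* **46**, 33–50.

Park, S., He, X. and Zhou, S. (2017), Dantzig-type penalization for multiple quantile regression with high dimensional covariates. *Statistica Sinica* **27**, 1619–1638.

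Peng, L., Xu, J. and Kutner, N. (2014), Shrinkage estimation of varying covariate effects based on quantile regression. *Statistics and Computing* **24**, 853–869.

Pollard, D. (1990), *Empirical Processes: Theory and Applications*. Hayward, CA: Institute of Mathematical Statistics.

Szendrei, T., Bhattacharjee, A. and Schaffer, M. E. (2024), Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*. New York: Springer.

Wainwright, M. J. (2009), Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Zheng, Q., Peng, L. and He, X. (2015), Globally adaptive quantile regression with ultra-high dimensional data. *Annals of Statistics* **43**, 2225–2258.

Zou, H. (2006), The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101**, 1418–1429.

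Zou, H. and Li, R. (2008), One-step sparse estimates in nonconcave penalized likelihood models. *Annals of Statistics* **36**, 1509–1533.

Zou, H. and Yuan, M. (2008), Composite quantile regression and the oracle model selection theory. *Annals of Statistics* **36**, 1108–1126.
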